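# Sharp Overestimation Factors for Roundoff Error Bounds from Bernstein Expansions and Sparse Krivine-Stengle Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear part of the roundoff error of a polynomial program can be bounded with Bernstein expansions, or with linear programs (LP) built from sparse Krivine-Stengle representations. For $n$ inputs in a box and degree $d$, Magron, Rocca and Dang proved a convergence rate whose constant is $n^d$ times a sum of coefficient norms. We determine the worst-case overestimation factor of both methods, up to absolute constants in its logarithm. For Bernstein expansions of degree $k\ge d$ in each variable, the factor is at most $(k-d)!(k+d)!/k!^2$, whatever the number of inputs and of error variables. It equals $\exp\Theta(d^2/k)$ for $d\ge2$. For the LP of order $r+1$, its logarithm has order $d\log(2n/r)$ when $d\le r<n$, order $d\sqrt{n/r}+d^2/r$ when $n\le r<nd^2$, and order $nd^2/r$ beyond. The same three regimes hold for Handelman's hierarchy on the hypercube.

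## 1 Introduction

A certified roundoff bound is useful only when it is not much larger than the error it covers. In the simple rounding model, each operation multiplies its result by $1+\varepsilon e_j$, where $\varepsilon$ is the machine precision and $|e_j|\le1$. To first order, the error of a polynomial program is then $\varepsilon l'$, with
$$l'(\mathbf x,\mathbf e)=\sum_{j=1}^m s_j(\mathbf x)\,e_j,\qquad \mathbf x\in[0,1]^n,\quad \mathbf e\in[-1,1]^m .$$
Here the $s_j$ are polynomials of degree at most $d$.

Magron, Rocca and Dang [1] gave two algorithms that bound the maximum $\overline l'$ of $l'$. The algorithm `FPBern` uses Bernstein expansions, and `FPKriSten` solves sparse LP relaxations. We ask by what factor their outputs can exceed $\overline l'$. The answer covers low relaxation orders as well as the asymptotic regime.

### 1.1 Overview

Consider the program that evaluates $x_1^2+\dots+x_{10}^2$ from left to right on exactly represented inputs. The $s_j$ are the ten squares and the nine partial sums, so $m=19$ and $\overline l'=64$. According to [1], the expansion of degree $k$ in each variable overestimates $\overline l'$ by at most $5700/k$. An a priori guarantee of 10% thus requires $k\ge891$, although on this monotone example the expansion happens to be exact.

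For $d=2$, we prove that the overestimation factor is at most
$$\frac{(k+1)(k+2)}{k(k-1)}.$$
Hence $k=42$ guarantees 10% for every quadratic program, of any size. Little room is left: for $l'=(1-2(2x_1-1)^2)e_1$, the factor at $k=20$ is at least $21/19>1.1$.

### 1.2 Related Works

The closest result is the rate of [1], recalled in Theorem 1. It rests on the analysis of Handelman certificates on the hypercube by de Klerk and Laurent [2]. Both bounds contain $n^d$ and a coefficient norm, and both start at an LP order of about $nd$. Heijmans-Kuryatnikova, Vera and Zuluaga [3] have since obtained degree bounds for dense Krivine-Stengle representations on general compact semialgebraic sets. Their focus is the exponent of the positivity margin.

Dimension-free bounds are known on the simplex [4], with a constant larger than $d^d$. They are also known for the discretization of the uniform norm on product sets [5].

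For semidefinite hierarchies, sparse rates are proved in [6], and optimal rates at fixed $n$ and $d$ are announced in [7]. A trade-off between order and approximation factor for cubic forms is given in [8]. These results use larger cones and do not bound the LP error. LP integrality gaps on the sphere are studied in [9].

Our proofs borrow several ideas.

- Inverting a positive operator to obtain a certificate is the polynomial kernel method [10], [11].
- The operators we use are de la Vallée Poussin means, known to be Bernstein-Durrmeyer operators [12].
- Their mixture in Lemma 3 adapts the representation of the Wright-Fisher diffusion through the coalescent; see [13].
- The lower bounds use locally defined Gaussian vectors, as in [14], and the parity functionals of Grigoriev [15] and Schoenebeck [16].
- Proposition 5 is inspired by the simulation of weakly biased coins in [17].

### 1.3 Key Contributions

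▶ We bound the overestimation factor of `FPBern` by a quantity that depends only on $d$ and $k$ (Theorem 2). For $k\ge d^2$, the relative error is at most $3d^2/k$. This order is optimal.

▶ We determine the logarithm of the worst-case factor of `FPKriSten`, up to absolute constants, for all $n$ and all $r\ge d\ge2$ (Theorem 3). In the middle regime the LP does much better than the Bernstein expansion through which [1] analyzes it.

▶ At fixed degree and fixed order, which is how the software of [1] runs by default, we show that the worst-case LP factor is $\Theta(n^{d/2})$ (Proposition 6).

Section 2 collects the background. Section 3 states the theorems and proves the upper bounds. Section 4 constructs the matching instances, using two probabilistic lemmas proved in Appendix A.

## 2 Preliminaries

We work in the variables $\mathbf y=2\mathbf x-\mathbf 1\in[-1,1]^n$. For an integer vector, $|\cdot|$ is the sum of the absolute values of the entries. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

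For a polynomial $f$, let $\|f\|$ be the maximum of $|f|$ on the cube. For $\mathbf s=(s_1,\dots,s_m)$, put
$$\|\mathbf s\|:=\max_{\mathbf y}\sum_j|s_j(\mathbf y)|=\max_{\mathbf e\in[-1,1]^m}\|\mathbf e\cdot\mathbf s\|=\overline l'.\tag{1}$$
The symmetry $\mathbf e\mapsto-\mathbf e$ exchanges upper and lower bounds on $l'$, so we discuss only upper bounds.

### 2.1 Bernstein Expansions and Sparse Krivine-Stengle Representations

The Bernstein basis of multi-degree $\mathbf k\in\mathbb N^n$ consists of the polynomials
$$B_{\mathbf k,\alpha}=\prod_i\binom{k_i}{\alpha_i}\Big(\frac{1+y_i}2\Big)^{\alpha_i}\Big(\frac{1-y_i}2\Big)^{k_i-\alpha_i},\qquad \alpha\le\mathbf k.$$
They sum to 1. If $s_j=\sum_\alpha b_{\alpha,j}B_{\mathbf k,\alpha}$, then `FPBern` returns
$$\overline l'_{\mathbf k}:=\max_\alpha\sum_j|b_{\alpha,j}|.$$

Let $h_{\alpha,\beta}=\prod_i(1+y_i)^{\alpha_i}(1-y_i)^{\beta_i}$. The Handelman cone $\mathcal H_r$ is generated by the $h_{\alpha,\beta}$ of degree at most $r$. The sparse cone $\mathcal H_r^{\rm sp}$ is generated by the products $h_{\alpha,\beta}(1+e_j)^\gamma(1-e_j)^\delta$ of degree at most $r$. At order $r$, `FPKriSten` returns
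$$\overline l'_r:=\min\{t:\ t-l'\in\mathcal H_r^{\rm sp}\}.$$

**Property 1** (Comparison [1, Section 3.3]). *If all $s_j$ have multi-degree at most $\mathbf k$, then $\overline l'\le\overline l'_{|\mathbf k|+1}\le\overline l'_{\mathbf k}$.*

Indeed, for $t\ge\overline l'_{\mathbf k}$ a certificate is
$$t-l'=\sum_\alpha B_{\mathbf k,\alpha}\Big[t-\sum_j|b_{\alpha,j}|+\sum_j|b_{\alpha,j}|\big(1-\operatorname{sgn}(b_{\alpha,j})e_j\big)\Big].$$

For $s=\sum_\alpha s_\alpha\mathbf x^\alpha$, set $L(s)=\max_\alpha|s_\alpha|\,\alpha!/|\alpha|!$, and let $L_m=\sum_jL(s_j)$. The result we improve is the following.

**Theorem 1** ([1, Section 3.3]). *For $k\ge d$ and $\mathbf k=(k,\dots,k)$,*
$$\overline l'_{kn+1}-\overline l'\le\overline l'_{\mathbf k}-\overline l'\le\frac{3L_m}k\binom{d+1}3n^d.$$

**Definition 1** (Overestimation factors). For $k,r\ge d$, let
$$R_{\rm B}(n,d,k)=\sup\frac{\overline l'_{(k,\dots,k)}}{\overline l'},\qquad R_{\rm KS}(n,d,r)=\sup\frac{\overline l'_{r+1}}{\overline l'}.$$
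The suprema run over all $m$ and all nonzero $\mathbf s$ of degree at most $d$.

As in Theorem 1, the $s_j$ are arbitrary polynomials. We do not require worst-case instances to come from a particular program.

### 2.2 Trigonometric Polynomials and de la Vallée Poussin Means

Let $\mathcal T_d$ be the space of real trigonometric polynomials in $\theta\in\mathbb R^n$ whose frequencies $\nu\in\mathbb Z^n$ satisfy $|\nu|\le d$. It carries the uniform norm, and operator norms refer to this space. The substitution $y_i=\cos\theta_i$ identifies the polynomials of degree at most $d$ with the elements of $\mathcal T_d$ that are even in each variable.

A real Fourier multiplier $W$ that is even in each $\nu_i$ preserves these polynomials. It acts on $\mathbf s$ componentwise, and (1) gives $\|W\mathbf s\|\le\|W\|\,\|\mathbf s\|$.

**Property 2** (Bernstein's inequalities [18, Chapter 4]). *A univariate trigonometric polynomial $F$ of degree at most $d$ satisfies $\|F'\|\le d\|F\|$. A univariate polynomial of degree at most $d$ that is bounded by 1 on $[-1,1]$ is bounded by $(a+b)^d$ inside the ellipse with foci $\pm1$ and semi-axes $a,b$.*

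**Property 3** (Hypercontractivity [19], [20, Theorem 9.21]). *Let $F\in\mathcal T_d$, or let $F$ be a polynomial of degree at most $d$ on $\{\pm1\}^n$. For the uniform probability measure, $\|F\|_{L^4}\le3^{d/2}\|F\|_{L^2}$. Hence $\|F\|_{L^2}\le3^d\|F\|_{L^1}$ by Hölder's inequality.*

On the torus, this is the tensorized form of the fact that the Poisson kernel of radius $1/\sqrt3$ is a contraction from $L^2$ to $L^4$. Property 3 is needed only for Proposition 6.

The probability density on the circle proportional to $\cos^{2k}(t/2)$ has Fourier coefficients
$$v_k(j)=\binom{2k}{k+j}\Big/\binom{2k}k,$$
which vanish for $|j|>k$. The de la Vallée Poussin mean $V_{\mathbf k}$ is the convolution with the product of these densities. Its multiplier is $\prod_iv_{k_i}(\nu_i)$ and its norm is 1.

The sequence $k\mapsto v_k(j)$ is nondecreasing and tends to 1. It satisfies
$$k^2v_{k-1}(j)=(k^2-j^2)\,v_k(j),\qquad k\ge1,\ j\in\mathbb Z.\tag{2}$$
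For $k\ge1$ and $0\le j\le k$, it follows that
$$\frac1{v_k(j)}=\frac{(k-j)!\,(k+j)!}{k!^2}=\prod_{\ell>k}\Big(1-\frac{j^2}{\ell^2}\Big)^{-1}\le4^{j^2/k}.\tag{3}$$
For the inequality, note that the logarithm of the product is convex in $j^2$. It vanishes at $j=0$ and equals $\log\binom{2k}k\le k\log4$ at $j=k$.

## 3 Convergence Rates of the Two Algorithms

All upper bounds in this section come from inverting an average of the operators $V_{\mathbf k}$. We first show why this yields certificates, and then treat each algorithm.

### 3.1 Certificates from de la Vallée Poussin means

**Lemma 1.** *For a vector $\mathbf g$ of polynomials, the Bernstein coefficients of $V_{\mathbf k}\mathbf g$ in multi-degree $\mathbf k$ satisfy $\sum_j|b_{\alpha,j}|\le\|\mathbf g\|$. Consequently:*

*(i) $R_{\rm B}(n,d,k)\le\|V_{(k,\dots,k)}^{-1}\|$.*

*(ii) Let $W=\sum_{|\mathbf k|\le r}p_{\mathbf k}V_{\mathbf k}$, where $p_{\mathbf k}\ge0$ and $\sum p_{\mathbf k}\le1$. If $W$ is invertible on $\mathcal T_d$, then $R_{\rm KS}(n,d,r)\le\|W^{-1}\|$.*

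*Proof.* With $y=\cos\theta$, the part of $\cos^{2k}\frac{\theta-\phi}2$ that is even in $\phi$ equals
$$\sum_{\alpha=0}^k\binom{2k}{2\alpha}\Big(\frac{1+y}2\Big)^\alpha\Big(\frac{1-y}2\Big)^{k-\alpha}\cos^{2\alpha}\frac\phi2\,\sin^{2k-2\alpha}\frac\phi2 .$$
Only this part contributes to the convolution with an even function. Therefore $V_{\mathbf k}\mathbf g=\sum_\alpha(\int\mathbf g\,d\mu_\alpha)B_{\mathbf k,\alpha}$ for some positive measures $\mu_\alpha$ on the cube. Since $V_{\mathbf k}1=1$, these are probability measures. This proves the first claim, and (i) follows with $\mathbf g=V_{\mathbf k}^{-1}\mathbf s$.

For (ii), take $\mathbf g=W^{-1}\mathbf s$ and $t=\|\mathbf g\|$. Then
$$t-l'=\Big(1-\sum p_{\mathbf k}\Big)t+\sum p_{\mathbf k}\,(t-\mathbf e\cdot V_{\mathbf k}\mathbf g).$$
Each term lies in $\mathcal H^{\rm sp}_{r+1}$ by Property 1. ∎

The next lemma is what removes the dimension from the estimates. We write $\partial_i=\partial/\partial\theta_i$.

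**Lemma 2.** *On $\mathcal T_d$, the following hold.*

*(i) $\|\sum_i\partial_i^p\|\le d^p$ for every $p\ge2$.*

*(ii) The operator $C_\tau$ with multiplier $\prod_i\cosh(\tau\nu_i)$ has norm at most $\cosh(d\tau)$.*

*Proof.* For $\xi\in\{\pm1\}^n$, let $\partial_\xi=\sum_i\xi_i\partial_i$. If $F\in\mathcal T_d$, then $t\mapsto F(\theta+t\xi)$ has degree at most $d$. So $\|\partial_\xi\|\le d$ by Property 2.

We now polarize. Let $\xi^1,\dots,\xi^{p-1}$ be independent uniform sign vectors, and let $\xi^p$ be their coordinatewise product. The expectation
$$\mathbb E[\xi^1_{i_1}\cdots\xi^p_{i_p}]=\prod_{a<p}\mathbb E[\xi^a_{i_a}\xi^a_{i_p}]$$
is 1 if all indices agree and 0 otherwise. Hence $\sum_i\partial_i^p=\mathbb E[\partial_{\xi^1}\cdots\partial_{\xi^p}]$, which gives (i).

Comparing multipliers shows that $C_\tau=\mathbb E\sum_{p\ge0}(-1)^p\tau^{2p}\partial_\xi^{2p}/(2p)!$ for a uniform $\xi$. Bounding each term gives (ii). ∎

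### 3.2 Convergence rate of `FPBern`

**Theorem 2.** *Let $k\ge d\ge1$ and $\mathbf k=(k,\dots,k)$. For all $n$ and $m$,*
$$\overline l'\ \le\ \overline l'_{kn+1}\ \le\ \overline l'_{\mathbf k}\ \le\ \frac{(k-d)!\,(k+d)!}{k!^2}\;\overline l'\ \le\ 4^{d^2/k}\;\overline l'.\tag{4}$$
*Conversely, $\log R_{\rm B}(n,d,k)\ge2\lfloor d/2\rfloor^2/(k+1)$. Thus $\log R_{\rm B}=\Theta(d^2/k)$ for $d\ge2$, with absolute constants.*

*Proof.* Put $a_p=\frac1p\sum_{\ell>k}\ell^{-2p}>0$. By (3), $-\log v_k(j)=\sum_{p\ge1}a_pj^{2p}$ for $|j|\le k$. On $\mathcal T_d$ we therefore have
$$V_{\mathbf k}^{-1}=\exp\Big(\sum_{p\ge1}(-1)^pa_p\sum_i\partial_i^{2p}\Big).$$
Lemma 2(i) gives $\|V_{\mathbf k}^{-1}\|\le\exp(\sum_pa_pd^{2p})=1/v_k(d)$. Now (4) follows from Lemma 1(i), Property 1 and (3). The converse is trivial for $d=1$, and is Proposition 3 for $d\ge2$. ∎

**Remark 1.** For $k\ge d^2$, (4) yields $\overline l'_{\mathbf k}-\overline l'\le3d^2\,\overline l'/k$. Since $\overline l'\le(d+1)n^dL_m$, this recovers Theorem 1 in that range up to a factor 12 when $d\ge2$. For fixed even $d$ and $k\to\infty$, the worst relative error lies between $(1+o(1))\,d^2/(2k)$ and $(1+o(1))\,d^2/k$.

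**Remark 2** (Rational expressions). Let $s_j=p_j/q$, not all zero, where $q>0$ on the cube and $p_j,q$ have degree at most $d$. Put $\kappa=1/v_k(d)$ and $\eta=2(\kappa-1)\max q/\min q$, and assume $\eta\le2$.

For fixed $\mathbf e$, the polynomial $(1+\eta)\overline l'q-\sum_je_jp_j$ takes values in $[a,b]$, where $a=\eta\overline l'\min q$ and $b=4\overline l'\max q$. Apply (4) to it, with $m=1$, after subtracting $(a+b)/2$. Its Bernstein coefficients are then at least $a-(\kappa-1)(b-a)/2>0$. So the Bernstein coefficients $b_\alpha^{(q)}$ of $q$ are positive, and
$$\max_\alpha\sum_j\frac{|b^{(p_j)}_\alpha|}{b^{(q)}_\alpha}\le(1+\eta)\,\overline l'.$$

### 3.3 Convergence rate of `FPKriSten`

For $r\ge d\ge2$, define
$$\Phi(n,d,r)=\begin{cases}d\log(2n/r)&\text{if }r<n,\\[2pt] d\sqrt{n/r}+d^2/r&\text{if }n\le r<nd^2,\\[2pt] nd^2/r&\text{if }r\ge nd^2.\end{cases}$$

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $r\ge d\ge2$,*
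$$c\,\Phi(n,d,r)\ \le\ \log R_{\rm KS}(n,d,r)\ \le\ C\,\Phi(n,d,r).$$
*The lower bound already holds with a single error variable.*

An LP certificate can combine many multi-degrees, and we exploit this by choosing $\mathbf k$ at random. The first step is to find a distribution for which the average of $V_{\mathbf k}$ is exactly $C_\tau^{-1}$.

**Lemma 3.** *For $0<\tau\le1$, there is a random variable $K\in\mathbb N$ such that*
$$\mathbb E\,v_K(j)=\frac1{\cosh(j\tau)}\quad\text{for all }j\in\mathbb Z,\qquad\text{and}\qquad\mathbb E\,\mathrm e^{K\tau^2/16}\le5 .$$

*Proof.* Set $v_\infty=1$. Let $\mathcal M$ be the set of sequences $j\mapsto\mathbb E\,v_K(j)$, where $K$ takes values in the compact space $\mathbb N\cup\{\infty\}$. Each map $k\mapsto v_k(j)$ is continuous on that space. Hence the convex set $\mathcal M$ is closed under pointwise limits.

For $\lambda>0$, let $\omega_\lambda(j)=\lambda/(\lambda+j^2)$. We have $\omega_\lambda v_0=v_0$, and (2) can be rewritten as
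$$\omega_\lambda v_k=\frac\lambda{\lambda+k^2}\,v_k+\frac{k^2}{\lambda+k^2}\,\omega_\lambda v_{k-1}.$$
By induction, $\omega_\lambda v_k\in\mathcal M$ for every finite $k$. Taking limits and convex combinations gives $\omega_\lambda\mathcal M\subseteq\mathcal M$.

The product formula for $\cosh$ reads $1/\cosh(j\tau)=\prod_{a\ge1}\omega_{\lambda_a}(j)$, where $\lambda_a=\pi^2(a-\frac12)^2/\tau^2$. Since $1\in\mathcal M$, this sequence lies in $\mathcal M$. The corresponding $K$ is almost surely finite, because $\mathbb P(K=\infty)\le1/\cosh(j\tau)$ for every $j$.

For the tail, let $k\ge1$ and $j=\lfloor k\tau/4\rfloor$. Monotonicity of $v_k(j)$ in $k$ and (3) give
$$\mathbb P(K\ge k)\le\frac{4^{j^2/k}}{\cosh(j\tau)}\le2\mathrm e^{-j\tau/2}\le4\mathrm e^{-k\tau^2/8}.$$
So $Y=K\tau^2/16$ satisfies $\mathbb P(Y\ge u)\le4\mathrm e^{-2u}$ for all $u\ge0$. Therefore $\mathbb E\,\mathrm e^Y\le1+4\int_0^\infty\mathrm e^{-u}du=5$. ∎

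**Proposition 1.** *If $\tau:=7\sqrt{n/r}+16d/r\le1$, then $R_{\rm KS}(n,d,r)\le2\mathrm e^{d\tau}$.*

*Proof.* Let $\mathbf K$ consist of $n$ independent copies of $K$, so that $\mathbb E\,V_{\mathbf K}=C_\tau^{-1}$. We have $r\tau^2/16=\tau(\frac7{16}\sqrt{nr}+d)\ge3n+d\tau$. By Markov's inequality,
$$\mathbb P(|\mathbf K|>r)\le5^n\mathrm e^{-r\tau^2/16}\le\tfrac12\mathrm e^{-d\tau}.$$

Let $W=\sum_{|\mathbf k|\le r}\mathbb P(\mathbf K=\mathbf k)V_{\mathbf k}$. Then $W=C_\tau^{-1}-N$ with $\|N\|\le\frac12\mathrm e^{-d\tau}$, and Lemma 2(ii) gives $\|C_\tau N\|\le\frac12$. A Neumann series shows that $W$ is invertible, with $\|W^{-1}\|\le2\|C_\tau\|\le2\mathrm e^{d\tau}$. Lemma 1(ii) concludes. ∎

A second distribution covers the low orders.

**Proposition 2.** *For all $r\ge d\ge1$, one has $R_{\rm KS}(n,d,r)\le\big(30(1+n/r)\big)^d$.*

*Proof.* Let $G(z)=1+z+2z^2+\cdots$ be the generating function of the Catalan numbers. We use the identity [21, Section 5.4]
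$$\sum_{k\ge0}\binom{2k}{k+j}z^k=\frac{(zG(z)^2)^{|j|}}{\sqrt{1-4z}}.$$
Let $Z_i$ be the coefficient of $z^i$ in $(1-4z)^{-n/2}$. Take $p_{\mathbf k}=Z_r^{-1}\prod_i\binom{2k_i}{k_i}$ for $|\mathbf k|=r$. These weights sum to 1. The multiplier of $W=\sum p_{\mathbf k}V_{\mathbf k}$ depends only on $a=|\nu|\le d$, and it equals
$$w_a=Z_r^{-1}\,[z^r]\,(zG^2)^a(1-4z)^{-n/2}\ \ge\ Z_{r-a}/Z_r .$$
Since $Z_i/Z_{i-1}=4(n/2+i-1)/i\le4(n+i)/i$, we obtain
$$\frac1{w_a}\le4^a\binom{n+r}a\Big/\binom ra\le A^a,\qquad A:=4\mathrm e\,(1+n/r).$$

Let $\Pi_a$ be the projection onto the frequencies with $|\nu|=a$. For $-1<z<1$, the operator $\sum_az^a\Pi_a$ is the convolution with a product of Poisson kernels. So for $F\in\mathcal T_d$, the polynomial $z\mapsto\sum_az^a\Pi_aF(\theta)$ is bounded by $\|F\|$ on $[-1,1]$. The ellipse with semi-axes $\sqrt2$ and 1 contains the unit disc. Property 2 and Cauchy's estimate then give $\|\Pi_a\|\le(1+\sqrt2)^d$. Hence
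$$\|W^{-1}\|\le(1+\sqrt2)^d\sum_{a\le d}A^a\le1.11\,\big((1+\sqrt2)A\big)^d\le\big(30(1+n/r)\big)^d,$$
and Lemma 1(ii) applies. ∎

*Proof of the upper bound in Theorem 3.* If $r<n$, Proposition 2 gives $\log R_{\rm KS}\le d\log(60n/r)\le6\Phi$.

If $n\le r<nd^2$, then $\Phi\ge1$ and $d\tau\le16\Phi$, with $\tau$ as in Proposition 1. When $\tau\le1$, that proposition gives $\log R_{\rm KS}\le17\Phi$. When $\tau>1$, we have $d\le16\Phi$, and Proposition 2 gives $\log R_{\rm KS}\le d\log60\le66\Phi$.

If $r\ge nd^2$, Theorem 2 with $k=\lfloor r/n\rfloor\ge r/(2n)$ gives $\log R_{\rm KS}\le3\Phi$. ∎

**Example 1.** The first level covered by Theorem 1 is $k=d$, that is, $r=nd$. There the theorem gives both methods the same guarantee. Their actual worst-case factors are
$$R_{\rm B}(n,d,d)=\exp\Theta(d),\qquad R_{\rm KS}(n,d,nd)=\exp\Theta(\sqrt d+d/n).$$

## 4 Worst-Case Instances

Throughout this section, $r\ge d\ge2$. We bound from below the factor of Handelman's hierarchy,
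$$\rho:=\sup_{f\ne0,\ \deg f\le d}\frac{\min\{t:\ t-f\in\mathcal H_{r+1}\}}{\|f\|}.$$
It is at least 1 and is nonincreasing in $r$. Setting $e_1=1$ in a certificate for $l'=fe_1$ shows that $\rho\le R_{\rm KS}(n,d,r)$, even when $m$ is restricted to 1.

Call a linear functional $\Lambda$ on the polynomials of degree at most $r+1$ *admissible* if $\Lambda(1)=1$ and $\Lambda\ge0$ on $\mathcal H_{r+1}$. For such a functional,
$$\rho\ge\Lambda(f)/\|f\|\qquad\text{for all nonzero }f\text{ of degree at most }d.\tag{5}$$

We denote by $T_a$ the Chebyshev polynomials. For odd $D$, we write $\psi_D(y)=\sin(D\arcsin y)=\pm T_D(y)$.

### 4.1 One input variable

**Proposition 3.** *One has $\log R_{\rm B}(n,d,k)\ge2\lfloor d/2\rfloor^2/(k+1)$ and $\log\rho\ge d^2/(9r)$.*

*Proof.* Let $a=\lfloor d/2\rfloor$ and $N\ge a$. Let $\Lambda(g)$ be the central Bernstein coefficient, in degree $2N$, of $g(y_1,0,\dots,0)$. Then $\Lambda(1)=1$ and $\Lambda\ge0$ on $\mathcal H_{2N}$.

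The number $\binom{2N}N\Lambda(y_1^{2j})$ is the coefficient of $u^Nv^N$ in $(u-v)^{2j}(u+v)^{2N-2j}$. Substituting $u=\mathrm e^{\mathrm i\phi}$ and $v=\mathrm e^{-\mathrm i\phi}$ gives, with rising factorials,
$$\Lambda(y_1^{2j})=(-1)^j\frac{\int_0^{2\pi}\sin^{2j}\phi\,\cos^{2N-2j}\phi\,d\phi}{\int_0^{2\pi}\cos^{2N}\phi\,d\phi}=\frac{(1/2)_j}{(1/2-N)_j}.$$

Take $f=T_a(1-2y_1^2)={}_2F_1(-a,a;\frac12;y_1^2)$, so that $\|f\|=1$. The Chu-Vandermonde identity yields
$$\Lambda(f)={}_2F_1(-a,a;\tfrac12-N;1)=\prod_{i=1}^a\frac{2N+2i-1}{2N-2i+1}\ge\mathrm e^{a^2/N}.$$
The last step uses $\log\frac{1+u}{1-u}\ge2u$ for $0\le u<1$.

For $l'=fe_1$, the polynomial $\overline l'_{\mathbf k}-f$ lies in $\mathcal H_k$. So $N=\lceil k/2\rceil$ proves the first claim. The second follows from (5) with $N=\lceil(r+1)/2\rceil\le r$, since $a\ge d/3$. ∎

### 4.2 Quadratic forms

**Lemma 4** (proved in Appendix A). *There is a symmetric $n\times n$ matrix $U$, with zero diagonal and off-diagonal entries $\pm n^{-1/2}$, whose principal submatrices $U_S$ have spectral norm at most $10(|S|/n)^{1/4}$.*

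**Proposition 4.** *(i) If $n\ge2$, then $\rho\ge\frac1{100\pi}\big(\frac n{r+1}\big)^{1/4}$.*

*(ii) If $r\ge nd^2$, then $\log\rho\ge c\,nd^2/r$.*

*Proof.* (i) Let $\lambda=\frac1{10}(\frac n{r+1})^{1/4}$. For $|S|\le r+1$, the matrix $I+\lambda U_S$ is the covariance of a centered Gaussian vector $\mathbf w$. For $g$ involving only the variables in $S$, put $\Lambda(g)=\mathbb E\,g(\operatorname{sgn}\mathbf w)$. These definitions agree on overlaps and determine an admissible functional.

We have $\Lambda(y_iy_j)=\frac2\pi\arcsin(\lambda U_{ij})$ for $i\ne j$. So $f=\mathbf y^{\mathsf T}U\mathbf y$ satisfies $\Lambda(f)\ge\frac2\pi\lambda(n-1)$, while $\|f\|\le10n$. Now apply (5).

(ii) Proposition 3 covers bounded $n$, so assume $n\ge200^2$. Put
$$\Sigma=I+200U,\qquad\epsilon_0=4000^{-4},\qquad\sigma^2=10^{-7}\epsilon_0\,n/(r+1).$$

*Step 1: a covariance matrix.* Fix $\mathbf k$ with $|\mathbf k|\le r+1$. Consider the matrix indexed by the pairs $(i,a)$, $1\le a\le k_i$, with entries
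$$\delta_{ij}\delta_{ab}+\sigma^2\Sigma_{ij}.\tag{6}$$
We claim that it is positive semidefinite.

Its quadratic form at $\mathbf t=(t_{i,a})$ is $\|\mathbf t\|_2^2+\sigma^2\mathbf v^{\mathsf T}\Sigma\mathbf v$, where $v_i=\sum_at_{i,a}$. The set $S=\{i:k_i>(r+1)/(\epsilon_0n)\}$ has at most $\epsilon_0n$ elements, so $200U_S$ has norm at most $\frac12$. Write $\mathbf v=\mathbf v'+\mathbf v''$, with $\mathbf v'$ supported on $S$ and $\mathbf v''$ off $S$. Since $200U$ has norm at most 2000,
$$\mathbf v^{\mathsf T}\Sigma\mathbf v\ge\tfrac12\|\mathbf v'\|_2^2-4000\|\mathbf v'\|_2\|\mathbf v''\|_2-2000\|\mathbf v''\|_2^2\ge-10^7\|\mathbf v''\|_2^2 .$$
By Cauchy-Schwarz, $\|\mathbf v''\|_2^2\le\frac{r+1}{\epsilon_0n}\|\mathbf t\|_2^2$. The claim follows from the choice of $\sigma$.

*Step 2: the functional.* Let $(g_{i,a})$ be a centered Gaussian family with covariance (6), and define
$$\Lambda(\mathbf y^{\mathbf k})=\mathbb E\prod_{i,a}\sin g_{i,a}.$$
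The law of a subfamily depends only on how many members it has for each $i$. Expanding the product with $\mathbf k=\alpha+\beta$ therefore gives $\Lambda(h_{\alpha,\beta})=\mathbb E\prod_{i,a}(1\pm\sin g_{i,a})\ge0$. So $\Lambda$ is admissible.

For $i\ne j$ we have $|\Sigma_{ij}|\le1$. Let $w_i,w_j$ be standard Gaussian variables with correlation $\Sigma_{ij}$. The members of groups $i$ and $j$ can be realized by adding independent standard Gaussian variables to $\sigma w_i$ and $\sigma w_j$. Conditioning on $w_i,w_j$ shows that, for $\deg P\le r+1$,
$$\Lambda\big(P(y_i,y_j)\big)=\mathbb E\,P\big(\mathrm e^{-1/2}\sin\sigma w_i,\ \mathrm e^{-1/2}\sin\sigma w_j\big).\tag{7}$$

*Step 3: the polynomial.* Let $D$ be the largest odd integer not exceeding $d/2$, so $D\ge d/6$. Put $\eta=D\sigma$, which is at most $\frac1{10}$ because $r\ge nd^2$.

The odd function $H(w)=\psi_D(\mathrm e^{-1/2}\sin\sigma w)$ satisfies $|H(w)|\le\eta|w|$. Using $\sin t\ge0.84\,t$ on $[0,1]$ twice, we also get $H(w)\ge0.42\,\eta w$ for $0\le w\le1/\eta$. A standard Gaussian $w$ satisfies $\mathbb E[w^2;|w|>1/\eta]\le3\eta^2$. Thus
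$$\mathbb E\,H(w)^2\le\eta^2,\qquad\mathbb E\,wH(w)\ge\eta\,(0.42-1.42\cdot3\eta^2)\ge\eta/3 .$$

Let $\hat H_p$ be the coefficients of $H$ in the orthonormal Hermite basis. Mehler's formula gives $\mathbb E\,H(w_i)H(w_j)=\sum_{p\text{ odd}}\hat H_p^2\,\Sigma_{ij}^p$. Every term has the sign of $U_{ij}$, and $\hat H_1\ge\eta/3$. With $u_i=\psi_D(y_i)$, equation (7) yields
$$\Lambda(u_i^2)\le\eta^2,\qquad U_{ij}\,\Lambda(u_iu_j)\ge\tfrac{200}9\,\eta^2U_{ij}^2 .$$

Let $f=1-\frac1{10n}\mathbf u^{\mathsf T}(10I-U)\mathbf u$. It has degree at most $d$, and $\|f\|\le1$ because $0\preceq10I-U\preceq20I$. By (5),
$$\rho\ge\Lambda(f)\ge1-\eta^2+\frac{20(n-1)}{9n}\,\eta^2\ge1+\eta^2 .$$
Since $c\,nd^2/r\le\eta^2\le1$, this proves (ii). ∎

### 4.3 Parity constraints

**Lemma 5** (after [15], [16]; proved in Appendix A). *For integers $n,p\ge1$, there are a multi-affine polynomial $q$ of degree at most 5 with $\|q\|\le400\sqrt{p/n}$, and a linear functional $\Lambda_0$ on the functions of $\mathbf z\in\{\pm1\}^n$, with the following properties.*

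*(a) $\Lambda_0(q^a)=1$ for all integers $0\le a\le p$.*

*(b) Let $\chi$ be the indicator of a set obtained by fixing the coordinates in $T\subseteq\{1,\dots,n\}$. Then $|\Lambda_0(\chi)|\le1$, and $\Lambda_0(\chi)\ge0$ if $|T|\le p$.*

For $p=r+1$, the functional $\Lambda_0$ is admissible. Taking $f=q^{\lfloor d/5\rfloor}$ in (5) gives
$$\rho\ge\Big(\frac1{400}\sqrt{\frac n{r+1}}\Big)^{\lfloor d/5\rfloor}.\tag{8}$$

This says nothing for $r\ge n$. To reach such orders, we shrink the Boolean cube by a factor of about $\sqrt{n/r}$ and undo the shrinking with a Chebyshev polynomial.

**Proposition 5.** *Let $u=d/\sqrt{1+r/n}$. Then $\log\rho\ge c\min\{n,u\}-C$.*

*Proof.* We may assume $n\ge800^2$. Apply Lemma 5 with $p=\lfloor n/800^2\rfloor$, so that $\|q\|\le\frac12$. Fix an absolute constant $B\ge1$ such that $B^p\ge16^n$. Let $D$ be the least odd integer with $D\ge3B\sqrt{1+r/n}$, and put
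$$\sigma=\sin\frac\pi{2D},\qquad\gamma=B\sigma .$$
Then $\psi_D(\pm\sigma)=\pm1$ and $\gamma^2\le\frac n{2(n+r)}$. Since $1-t\ge4^{-t}$ on $[0,\frac12]$, we have $(1-\gamma^2)^{-r}\le4^n$.

We show that the following functional is admissible:
$$\Lambda(g)=\tfrac12\,\Lambda_0\big(\mathbf z\mapsto g(\sigma\mathbf z)\big)+\tfrac12\cdot2^{-n}\sum_{\mathbf z\in\{\pm1\}^n}g(\gamma\mathbf z).$$
Write a generator of $\mathcal H_{r+1}$ as $h=\prod_ih_i$, where
$$h_i=(1-y_i^2)^{\mu_i}(1+z_i^*y_i)^{\nu_i},\qquad z_i^*\in\{\pm1\},\qquad\sum_i\mu_i\le r .$$
For $z_i=\pm1$, we have $h_i(\sigma z_i)=a_i+b_i\mathbf 1[z_i=z_i^*]$, with $0\le a_i\le1$ and
$$0\le b_i\le(1+\sigma)^{\nu_i}-(1-\sigma)^{\nu_i}\le2\big((1+\sigma)^{\nu_i}-1\big).$$
The binomial theorem gives $B((1+\sigma)^{\nu_i}-1)\le(1+\gamma)^{\nu_i}-1$. Hence $a_i+Bb_i\le2(1+\gamma)^{\nu_i}$.

Expand the product $h(\sigma\mathbf z)$ and apply Lemma 5(b) to each term:
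$$\begin{aligned}\Lambda_0\big(h(\sigma\mathbf z)\big)&\ge-\sum_{|T|>p}\ \prod_{i\in T}b_i\prod_{i\notin T}a_i\ \ge\ -B^{-p}\prod_i(a_i+Bb_i)\\&\ge-16^{-n}\,2^n\,(1-\gamma^2)^{-r}\,h(\gamma\mathbf z^*)\ \ge\ -2^{-n}h(\gamma\mathbf z^*).\end{aligned}$$
The term $\mathbf z=\mathbf z^*$ in the second part of $\Lambda$ compensates for this, and the other terms are nonnegative. So $\Lambda(h)\ge0$.

Finally, take $a=\min\{p,\lfloor d/(5D)\rfloor\}$ and
$$f=\big(2q(\psi_D(y_1),\dots,\psi_D(y_n))\big)^a .$$
Then $\deg f\le d$, $\|f\|\le1$ and $f(\sigma\mathbf z)=2^aq(\mathbf z)^a$. Lemma 5(a) gives $\Lambda(f)\ge(2^a-1)/2$. Together with (5) and $\rho\ge1$, this yields $\rho\ge2^a/3$. It remains to note that $a\ge c\min\{n,u\}-1$. ∎

### 4.4 Proof of the lower bound in Theorem 3

The range $r\ge nd^2$ is Proposition 4(ii). Assume now that $r<nd^2$. Monotonicity in $r$ and Proposition 4(ii) at $r=nd^2$ give $\log\rho\ge c$. This absorbs the additive constant in Proposition 5, so $\log\rho\ge c\min\{n,u\}$. If $u\ge n$, then $d^2/r\ge u^2/n\ge u$, and Proposition 3 applies. In all cases,
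$$\log\rho\ge cu.\tag{9}$$

If $n\le r<nd^2$, then $u\ge d\sqrt{n/(2r)}$. So (9) and Proposition 3 give $\log\rho\ge c\Phi$.

If $r<n$, then (9) gives $\log\rho\ge cd$. We also have $\log\rho\ge cd\log(2n/r)-Cd$, by (8) when $d\ge5$ and by Proposition 4(i) when $2\le d\le4$. The first inequality absorbs the term $Cd$ in the second, so again $\log\rho\ge c\Phi$. ∎

**Remark 3.** Since $\rho\le R_{\rm KS}$, we have also proved $\log\rho=\Theta(\Phi)$ for Handelman's hierarchy. For $\delta$ below an absolute constant, Theorems 2 and 3 show that guaranteeing a relative error $\delta$ takes Bernstein degree $\Theta(d^2/\delta)$, or LP order $\Theta(nd^2/\delta)$.

### 4.5 Fixed relaxation order

When the order is fixed and $m$ is unrestricted, the exponent of $n$ can be found exactly.

**Proposition 6.** *For $d\le r\le n$,*
$$\Big(\frac n{9r}\Big)^{d/2}\le R_{\rm KS}(n,d,r)\le17^d\binom{n+d}d^{1/2}.$$
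*In particular, $R_{\rm KS}=\Theta(n^{d/2})$ for fixed $d$ and $r$.*

*Proof.* For the upper bound, write $s_j=\sum_{|\gamma|\le d}c_{\gamma,j}T_\gamma$, where $T_\gamma=\prod_i\cos(\gamma_i\theta_i)$. We have $T_\gamma=\prod_i\binom{2\gamma_i}{\gamma_i}\cdot V_\gamma T_\gamma$. By Lemma 1, the Bernstein coefficients of $T_\gamma$ in multi-degree $\gamma$ have absolute value at most $4^d$. Adding the certificates of Property 1 gives $\overline l'_{d+1}\le4^d\sum_{j,\gamma}|c_{\gamma,j}|$.

The $T_\gamma$ are orthogonal on the torus, with squared $L^2$ norm at least $2^{-d}$. Cauchy-Schwarz and Property 3 give
$$\sum_\gamma|c_{\gamma,j}|\le(3\sqrt2)^d\binom{n+d}d^{1/2}\|s_j\|_{L^1}.$$
We conclude with $\sum_j\|s_j\|_{L^1}\le\overline l'$ and $12\sqrt2<17$.

For the lower bound, let $E_i$ be the elementary symmetric polynomials. Index the error variables by $\zeta\in\{\pm1\}^n$, and take $s_\zeta=E_d(\zeta\mathbf y)$, the product being coordinatewise. As $l'$ is multi-affine, its maximum is attained at a vertex. So $\overline l'=2^n\|E_d\|_{L^1}\le2^n\binom nd^{1/2}$.

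On $\{\pm1\}^r$, expand $\operatorname{sgn}E_d=\sum_{i\le r}\beta_iE_i$. By Property 3,
$$\beta_d\binom rd=\mathbb E|E_d(z_1,\dots,z_r)|\ge3^{-d}\binom rd^{1/2}.$$
Let $P=\sum_{i\le r}\beta_iE_i(z_1,\dots,z_n)$. Its conditional expectation given any $r$ coordinates lies in $[-1,1]$. For uniform signs $(\mathbf y,\mathbf e)$, define
$$\Lambda(g)=\mathbb E\Big[g(\mathbf y,\mathbf e)\Big(1+\sum_\zeta e_\zeta P(\zeta\mathbf y)\Big)\Big].$$

A generator of $\mathcal H_{r+1}^{\rm sp}$ involves either no error variable, or one error variable and at most $r$ inputs. In both cases, the weight has a nonnegative conditional expectation given the variables involved. Thus $\Lambda\ge0$ on $\mathcal H_{r+1}^{\rm sp}$, and $\Lambda(1)=1$. It follows that $\overline l'_{r+1}\ge\Lambda(l')=2^n\beta_d\binom nd$. The ratio is at least $3^{-d}\big(\binom nd/\binom rd\big)^{1/2}\ge(n/(9r))^{d/2}$. ∎

## 5 Conclusion and Future Works

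On a box, the worst relative error of the Bernstein bound is governed by $d^2/k$ alone. The sparse LP bound passes through three regimes, with transitions at orders about $n$ and $nd^2$. In every case, the upper and lower bounds agree up to absolute constants in the logarithm of the overestimation factor.

The constants in our LP lower bounds are very small, and we have not tried to optimize them. When $r$ grows with $n$ and $r\le n$, the factor lies between $(n/(9r))^{d/2}$ and $(60n/r)^d$, and the exact exponent remains open. It would also be useful to know how close the error forms of short programs can come to these worst cases.

## Appendix A: Random Constructions

*Proof of Lemma 4.* Let $A$ be symmetric, with zero diagonal and independent uniform signs above the diagonal. For a unit vector $\mathbf v$, Hoeffding's inequality gives $\mathbb P(|\mathbf v^{\mathsf T}A\mathbf v|>t)\le2\mathrm e^{-t^2/4}$.

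For each set $S$ of size $j\ge1$, choose a $\frac14$-net of the unit sphere of $\mathbb R^S$ with at most $9^j$ points. The norm of $A_S$ is at most twice the maximum of $|\mathbf v^{\mathsf T}A\mathbf v|$ over this net. For given $j$, the nets contain at most $(9\mathrm en/j)^j\le\mathrm e^{3.2\sqrt{nj}}$ points in total.

With $t=5(nj)^{1/4}$, the total failure probability is at most $2\sum_{j\ge1}\mathrm e^{-3j}<1$. Take $U=A/\sqrt n$ for a successful outcome. ∎

*Proof of Lemma 5.* Let $M=\lfloor n^2/(2\cdot10^4p)\rfloor$. If $M=0$, then $400\sqrt{p/n}\ge1$, and we take $q=1$ with a point evaluation as $\Lambda_0$. Assume $M\ge1$, so that $M\ge n^2/(4\cdot10^4p)$.

*The sets.* Let each of $S_1,\dots,S_M$ be the symmetric difference of five uniform singletons of $\{1,\dots,n\}$, all drawn independently. For $J\subseteq\{1,\dots,M\}$, let $S_J$ be the symmetric difference of the $S_i$ with $i\in J$.

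Suppose that $|J|=j$ and $|S_J|\le j$. Among the $5j$ draws, at most $j$ values occur exactly once, so there are at most $3j$ distinct values. Thus at least $2j$ draws repeat an earlier one. This has probability at most $2^{5j}(5j/n)^{2j}$. The union bound over $1\le|J|\le2p$ is at most
$$\sum_{j=1}^{2p}\big(800\,\mathrm eMj/n^2\big)^j\le\sum_{j\ge1}4^{-j}<1 .$$
We can therefore fix the sets so that
$$|S_J|>|J|\qquad\text{whenever }1\le|J|\le2p.\tag{10}$$

*The polynomial.* Write $\mathbf z^S=\prod_{i\in S}z_i$, and let $q=\frac1M\sum_ib_i\mathbf z^{S_i}$ with independent uniform signs $b_i$. By Hoeffding's inequality, $|q|$ exceeds $2\sqrt{n/M}$ at some vertex with probability at most $2^{n+1}\mathrm e^{-2n}<1$. Fix signs for which this does not happen. Since $q$ is multi-affine, $\|q\|\le2\sqrt{n/M}\le400\sqrt{p/n}$.

*The functional.* Put $b_J=\prod_{i\in J}b_i$. Define $\Lambda_0(\mathbf z^{S_J})=b_J$ for $|J|\le p$, and let $\Lambda_0$ vanish on every other $\mathbf z^S$. By (10), these sets $S_J$ are distinct, so the definition is consistent. On $\{\pm1\}^n$, the function $q^a$ is an average of terms $b_J\mathbf z^{S_J}$ with $|J|\le a$. This proves (a).

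For (b), write $\chi=2^{-|T|}\sum_{S\subseteq T}(\mathbf z^*)^S\mathbf z^S$, where $\mathbf z^*$ holds the fixed values. Then
$$\Lambda_0(\chi)=2^{-|T|}\sum_{J\in\mathcal J}b_J(\mathbf z^*)^{S_J},\qquad\mathcal J=\{J:\ |J|\le p,\ S_J\subseteq T\}.$$
The sum has at most $2^{|T|}$ terms, so $|\Lambda_0(\chi)|\le1$.

Now let $|T|\le p$. For $J,J'\in\mathcal J$, (10) gives $|J\triangle J'|\le|S_{J\triangle J'}|\le p$. Hence $\mathcal J$ is a group under symmetric difference. The summand is a character of this group, so the sum equals $0$ or $|\mathcal J|$. ∎
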